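\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\sig}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\begin{frontmatter}
\title{Testing the equations of probability tree models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A staged tree model consists of the positive distributions on which certain quadrics vanish. We ask how many independent observations are needed to decide whether these equations hold or the distribution is at total variation distance at least $\varepsilon$ from the model. In the worst case over staged trees of codimension $c$, and for $\varepsilon$ below an absolute constant, we show that the answer has order
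\[
\max\bigl\{c^{1/2}/\varepsilon^{2},\ \min\{c^{7/8}/\varepsilon,\ c^{6/7}/\varepsilon^{8/7}\}\bigr\}.
\]
The upper bound holds for every staged tree, whatever its depth, its number of outcomes or its number of parameters, and stages may recur along a path. So no staged tree is harder to test, up to a constant, than a single binary conditional independence statement of the same codimension. We also find the worst-case rate in Hellinger distance. The sum-to-one conditions are essential: for every $\gamma>0$ there are Bayesian networks with an arbitrarily large number $n$ of outcomes whose toric relaxation needs $n^{1-\gamma}$ observations at a fixed distance, whilst the network itself needs $O(n^{6/7})$.
\end{abstract}

\begin{keyword}
Algebraic Statistics; Graphical Models; Minimax Testing; Staged Trees
\end{keyword}
\end{frontmatter}

\section{Introduction}

A \emph{staged tree} describes a discrete experiment which unfolds in steps, together with the assumption that certain situations have the same transition probabilities \citep{SA08,CGS18}. Assumptions of this form cover discrete Bayesian networks, context-specific independence, time-homogeneity of a Markov chain and equality of hazard rates. \citet{DG20} showed that each of these models is cut out of the open simplex by quadrics which can be read from the tree. They also gave a condition under which the sum-to-one constraints on the parameters can be dropped, so that the model is toric. Subsequent work has concentrated on the prime ideal and its toric structure \citep{AD21,GMN22,Nic23}.

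One purpose which Duarte and G\"orgen name for their equations is to check a model, by substituting the atomic probabilities. In practice we only have a sample. When the tree is large, most of its vertices are never visited and most of the equations cannot be evaluated even approximately. This paper determines, in the worst case, how much data is needed to check them nonetheless.

Our main result is that every staged tree model of codimension $c\geq1$ can be tested against all distributions at total variation distance at least $\varepsilon$ from a number of observations of order
\begin{equation}\label{eq:rate}
\max\Bigl\{\frac{c^{1/2}}{\varepsilon^{2}},\ \min\Bigl\{\frac{c^{7/8}}{\varepsilon},\ \frac{c^{6/7}}{\varepsilon^{8/7}}\Bigr\}\Bigr\}.
\end{equation}
At a fixed distance, $O(c^{6/7})$ observations thus suffice to check $c$ independent equations. The constant is absolute, there are no logarithmic factors, and nothing is assumed about the unknown distribution.

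The closest earlier result is that of \citet{CDKS18}. They proved that \eqref{eq:rate} is the optimal order for one statement, the independence of two binary variables given a third with $c$ states, and they gave upper bounds for larger alphabets. \citet{SST25} treat one statement in Hellinger distance and in conditional mutual information. For a Bayesian network, such tests can be applied to one variable at a time. A general staged tree has no such variables. Its depth can be as large as $c$, a stage can recur along a path, and one observation can enter every equation. Other tests for Bayesian networks assume that the unknown distribution is itself a sparse network \citep{CDKS17,DP17}, or first learn the model \citep{ABCY23}. Here the number of parameters may be arbitrarily large compared with the sample. \citet{SDL22} calibrate tests of many polynomial constraints by a bootstrap, whereas our concern is the distance at which a violation can be detected.

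In Section~\ref{sect:models} we introduce the testing problem and state the upper bound as Theorem~\ref{thm:main}. Section~\ref{sect:test} constructs the test. The central observation is that, if two vertices are compared using two separate samples, then the statistic is a nonnegative signal plus two martingales running down the tree. This is what removes the dependence on depth. In Section~\ref{sect:power} we bound the signal from below and complete the proof. Section~\ref{sect:optimal} shows that the rate is attained by stratifying any staged tree whose model is not convex. In Section~\ref{sect:toric} we show that no exponent below one is possible in general if the sum-to-one conditions are dropped, or if one variable is hidden. We end with a conjecture in Section~\ref{sect:discussion}.

We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. We refer to \citet{Tsy09} for standard inequalities between distances of distributions, and to \citet{BLM13} for Poisson tail bounds and the Efron--Stein inequality.

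\section{Staged tree models and the testing problem}\label{sect:models}

\subsection{The equations}

Let $\T$ be a finite rooted tree with $n$ leaves, in which every inner vertex has at least two children. The inner vertices are partitioned into \emph{stages}. A stage $s$ consists of $m_s$ vertices, each with $k_s$ outgoing edges, and these edges carry the same $k_s$ positive labels summing to one. Multiplying labels along root-to-leaf paths gives a distribution on the leaves. The set of all distributions obtained in this way is the model $\M_\T$. It has dimension $\sum_s(k_s-1)$, and so its codimension in the simplex is
\[
c=\sum_s(m_s-1)(k_s-1).
\]
We always assume that $c\geq1$.

The edges leaving a vertex can be replaced by a chain of $k_s-1$ binary decisions, in the same way throughout its stage. This changes neither the model nor $c$. So we may assume that $\T$ is \emph{binary}, with children $v0$ and $v1$ of each inner vertex $v$. Let $W$ be the set of vertices whose stage has at least two elements. Then $\#W\leq2c$.

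Let $p$ be any distribution on the leaves. We write $p_{[v]}$ for the probability of passing through $v$ and put $h_v=p_{[v1]}/p_{[v]}$, with an arbitrary value in $[0,1]$ if $p_{[v]}=0$. By \citet[Theorem~3]{DG20}, a positive distribution lies in $\M_\T$ if and only if the \emph{path differences}
\begin{equation}\label{eq:path}
p_{[v1]}p_{[w0]}-p_{[v0]}p_{[w1]}=p_{[v]}p_{[w]}(h_v-h_w)
\end{equation}
vanish for all $v,w$ in a common stage.

\begin{example}
Patients receive one of two treatments and are followed for $c$ periods. In each period a patient may first leave the study and may otherwise die. The probabilities of leaving are unrestricted, and the hypothesis is that in each period the probability of death is the same under both treatments. This is a staged tree of codimension $c$ and depth $2c+1$. A patient who survives to the end enters all $c$ equations.
\end{example}

\subsection{Testing radii}

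We use the distances $\TV(p,p')=\frac12\sum_i|p_i-p'_i|$ and $H^2(p,p')=\frac12\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. The distance to a model is the infimum over its elements. A possibly randomised test \emph{separates} a model $\M$ from a set of alternatives if it rejects with probability at most $1/3$ under every $p\in\M$, and with probability at least $2/3$ under every alternative. By continuity, the first bound then holds on the closure of $\M$.

Let $\varepsilon_N(\M)$ be the infimum of all $\varepsilon$ such that some test based on $N$ independent observations separates $\M$ from $\{p\mid\TV(p,\M)\geq\varepsilon\}$. Define $\delta_N(\M)$ in the same way using $H^2$. Both radii are at most one and are nonincreasing in $N$. Because $H^2\leq\TV\leq\sqrt2H$, they satisfy
\begin{equation}\label{eq:radii}
\delta_N(\M)\leq\varepsilon_N(\M)\leq\sqrt{2\delta_N(\M)}.
\end{equation}
Put
\[
\rho(c,N)=\frac{c^{3/4}\min\{c,N\}^{1/8}}{N}.
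\]

\begin{theorem}\label{thm:main}
For every staged tree $\T$ of codimension $c\geq1$ and every $N\geq1$,
\[
\delta_N(\M_\T)\lesssim\rho(c,N)\qquad\text{and}\qquad
\varepsilon_N(\M_\T)\lesssim\rho(c,N)+\frac{c^{1/4}}{\sqrt N}.
\]
One test achieves both bounds. It runs in time polynomial in $N$ and the size of $\T$.
\end{theorem}

Solving the second bound for $N$ gives \eqref{eq:rate}.

\subsection{From transition probabilities to distances}

Our test will detect differences between transition probabilities. The next lemma turns these into distances between distributions, with no loss from the depth of the tree. It is a variant of the chain rule for Hellinger distance of \citet{Jay09}.

For $h,h'\in[0,1]$ let $\sigma=\sigma(h,h')=h(1-h')+h'(1-h)$ be the probability that two independent coins with these biases disagree. The two summands have difference $h-h'$. Hence $|h-h'|\leq\sigma$, and the smaller summand equals $(\sigma-|h-h'|)/2$. In particular,
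\begin{equation}\label{eq:sigma}
|h-h'|<\sigma/2\quad\Longrightarrow\quad\sigma\leq4\min\{h,1-h,h',1-h'\}.
\end{equation}

\begin{lemma}\label{lem:distance}
Let $p$ and $p'$ have transition probabilities $h_v$ and $h'_v$ on a binary tree. Partition the inner vertices into sets $U$, $V_1$ and $V_2$, with $\sigma(h_v,h'_v)>0$ on $V_2$. Put
\[
D_1=\Prob_p(\text{the path meets }U)+\sum_{v\in V_1}p_{[v]}|h_v-h'_v|,\qquad
D_2=\sum_{v\in V_2}p_{[v]}\frac{(h_v-h'_v)^2}{\sigma(h_v,h'_v)}.
\]
Then $H^2(p,p')\lesssim D_1+D_2$ and $\TV(p,p')\lesssim D_1+\sqrt{D_2}$.
\end{lemma}

\begin{proof}
We may assume that $D_2\leq1$. Move the vertices of $V_2$ with $|h_v-h_v'|\geq\sigma/2$ into $V_1$. This adds at most $2D_2$ to $D_1$, so it suffices to treat the case where there are none. By \eqref{eq:sigma}, we then have $\sigma\leq8h'_v(1-h'_v)$ on $V_2$.

Let $p^{(1)}$ be obtained from $p$ by replacing $h$ with $h'$ on $U\cup V_1$, and $p^{(2)}$ by doing so on $V_2$. Coupling the transitions at each vertex gives $\TV(p,p^{(1)})\leq D_1$. The chain rule for relative entropy gives
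\[
\KL(p\,\|\,p^{(2)})\leq\sum_{v\in V_2}p_{[v]}\frac{(h_v-h_v')^2}{h'_v(1-h'_v)}\leq8D_2.
\]
Thus $H^2(p,p^{(2)})\leq4D_2$ and $\TV(p,p^{(2)})\leq2\sqrt{D_2}$.

On the support of $p$ we have $p'/p=\ell_1\ell_2$, where $\ell_a=p^{(a)}/p$. Put $u=(1-\ell_1)_+$, so that $\E_pu\leq D_1$. From $(1-\ell_1\ell_2)_+\leq u+(1-\ell_2)_+$ we obtain $\TV(p,p')\leq D_1+2\sqrt{D_2}$. Since $\sqrt{\ell_1}\geq1-u$ and $u\leq1$, we also have
\[
1-\sqrt{\ell_1\ell_2}\leq(1-\sqrt{\ell_2})+u+u(\sqrt{\ell_2}-1)
\leq(1-\sqrt{\ell_2})+\tfrac32u+\tfrac12(\sqrt{\ell_2}-1)^2.
\]
Taking expectations under $p$ yields $H^2(p,p')\leq\frac32D_1+2H^2(p,p^{(2)})$.
\end{proof}

\section{A test built from path differences}\label{sect:test}

\subsection{Comparing two vertices}

The visits to a vertex produce a word of zeros and ones. Given two words $x$ and $y$, cut both to the length $t$ of the shorter one, and let $J$ be the number of positions in which they differ. Put
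\[
z(x,y)=\frac1J\Bigl(\sum_{l=1}^t(x_l-y_l)\Bigr)^2-1,
\]
with $z(x,y)=0$ if $J=0$. This is a centred form of the statistic of \citet{McN47}. The same normalisation underlies the closeness test of \citet{CDVV14}. By the next lemma, its mean is a nonnegative multiple of the square of the factor $h_v-h_w$ in \eqref{eq:path}.

\begin{lemma}\label{lem:pair}
Let $X$ and $Y$ be independent words of $t$ independent tosses with biases $h$ and $h'$. Let $g(t)$ and $\nu(t)$ be the mean and variance of $z(X,Y)$, and let $q(t)$ be the probability that $X$ contains both symbols. Then $g(t)\geq0$, with equality if $h=h'$. Moreover,
\[
\nu(t)\lesssim g(t)+q(t),\qquad\text{and}\qquad
g(t)\geq\frac{t^2(h-h')^2}{4(1+t\sigma(h,h'))}\quad\text{if }t\geq2.
\]
\end{lemma}

\begin{proof}
If $t\leq1$ or $\sigma=0$ then $z=0$. Otherwise put $a=(h-h')/\sigma$. The variable $J$ is binomial with parameters $t$ and $\sigma$. Given $J\geq1$, we have $z=J^{-1}\sum_{l\neq l'}\xi_l\xi_{l'}$ for $J$ independent signs $\xi_l$ of mean $a$. Therefore
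\[
\E(z\mid J)=a^2(J-1)_+,\qquad\Var(z\mid J)\leq2\cdot\one\{J\geq2\}+4a^2(J-1)_+.
\]
In particular $g(t)=a^2\,\E(J-1)_+$. By the Cauchy--Schwarz inequality,
\[
\E(J-1)_+\geq\frac{(\E J(J-1))^2}{\E J^2(J-1)}\geq\frac{t(t-1)\sigma^2}{2+t\sigma},
\]
which gives the lower bound on $g$.

The Efron--Stein inequality gives $\Var (J-1)_+\leq\E J\one\{J\geq2\}\leq2\,\E(J-1)_+$. Hence $\nu(t)\leq2\,\Prob(J\geq2)+6g(t)$. If $|a|\geq1/2$ then $\Prob(J\geq2)\leq4g(t)$. Otherwise put $e=\min\{h,1-h\}$. By \eqref{eq:sigma},
\[
\Prob(J\geq2)\leq\min\{1,4te\}\lesssim\tfrac12\bigl(1-(1-e)^{t-1}\bigr)\leq q(t).\qedhere
\]
\end{proof}

\subsection{Definition of the test}

We use three independent samples whose sizes are independent Poisson variables of mean $N$. We call them the \emph{pilot}, the \emph{first} and the \emph{second} sample. Fixed sample sizes are restored in Section~\ref{sect:power}. Put
\[
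\mu=\min\{c,N\}\qquad\text{and}\qquad\Lambda=C_0c^{1/10},
\]
where $C_0\geq16$ is an absolute constant such that $8c\exp(-\Lambda/32)\leq1/100$ for all $c\geq1$. From now on, sums over stages run over the stages contained in $W$.

\begin{enumerate}
\item For $v\in W$, let $R_v$ be the maximum of $\Lambda$ and the number of pilot observations through $v$. Let $\bar R_s$ be the average of the $R_v$ over the stage $s$. Give each $v\in s$ a set of $r_v=\lceil R_v/\bar R_s\rceil$ \emph{tokens}. The stage then has $r_s\leq2m_s$ tokens, and $\sum_sr_s\leq4c$.
\item Whenever an observation of the first or second sample passes through $v\in W$, assign this visit to a token of $v$, uniformly and independently. For a token $i$, let $X^i$ be the word of edges taken at its visits in the first sample, listed in the order of that sample. Define $Y^i$ likewise from the second sample.
\item Put $\kappa_{ij}=1/r_s$ if the tokens $i$ and $j$ belong to the same stage $s$, and $\kappa_{ij}=0$ otherwise. Reject the model if
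\begin{equation}\label{eq:test}
Z=\sum_{i,j}\kappa_{ij}\,z(X^i,Y^j)\geq K\sqrt\mu.
\end{equation}
\end{enumerate}
The absolute constant $K$ is chosen later. The first step is a form of the flattening technique of \citet{DK16}. Every row and every column of $(\kappa_{ij})$ sums to one.

Fix the true distribution $p$ and put $b_v=Np_{[v]}$. We call a vertex, and its tokens, \emph{heavy} if $b_v\geq\Lambda$ and \emph{light} otherwise. We call the pilot \emph{good} if
\[
\tfrac12\max\{b_v,\Lambda\}\leq R_v\leq2\max\{b_v,\Lambda\}\qquad\text{for all }v\in W.
\]
By Poisson tail bounds, this fails with probability at most $4c\exp(-\Lambda/4)\leq1/100$. In the next three lemmata we condition on a good pilot.

For a token $i$ of $v$ put $h_i=h_v$ and $\beta_i=b_v/r_v$. The lengths $t_i$ of $X^i$ and $t_i'$ of $Y^i$ are Poisson variables of mean $\beta_i$. Let $\bar\beta_s$ be the average of the $\beta_i$ over the tokens of $s$. We have $\Lambda\leq\bar R_s\leq4\bar\beta_s+2\Lambda$ and $\beta_i\leq2\bar R_s$. Also $r_v\leq2R_v/\bar R_s$ unless $r_v=1$. It follows that
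\begin{equation}\label{eq:tokens}
r_v\leq2\ \text{ for light }v,\qquad
\beta_i\geq\Lambda/4\ \text{ for heavy }i,\qquad
\beta_i\leq8\bar\beta_s+4\Lambda\ \text{ for all tokens }i\text{ of }s.
\end{equation}

\subsection{Fluctuations of the statistic}

Let $g_{ij}$, $\nu_{ij}$ and $q_i$ be the functions of Lemma~\ref{lem:pair} for the biases $h_i$ and $h_j$. With $t_{ij}=\min\{t_i,t'_j\}$, define the nonnegative random variables
\[
S=\sum_{i,j}\kappa_{ij}g_{ij}(t_{ij}),\qquad
Q=\sum_{i,j}\kappa_{ij}\nu_{ij}(t_{ij}),\qquad
B=\sum_iq_i(t_i).
\]
We call $S$ the \emph{signal}. It vanishes if $p\in\M_\T$. Since $q_i$ is nondecreasing, Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:Q}
Q\lesssim S+B.
\end{equation}
We cannot simply condition on all lengths, because the lengths at the children of a vertex reveal the edges taken at that vertex. Instead we expose each sample from the root downwards.

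\begin{lemma}\label{lem:martingale}
For all $x,y>0$ we have $\Prob(|Z-S|\geq x,\ Q\leq y)\leq8\sqrt y/x$.
\end{lemma}

\begin{proof}
We use two stopping inequalities in the manner of \citet{Len77}. Suppose that the conditional variances of finitely many martingale differences add up to $A$. Then the probability that their sum has absolute value at least $x$ and that $A\leq y$ is at most $y/x^2$. Suppose that the conditional means of nonnegative adapted variables add up to $A$. Then the probability that their sum is at least $x$ and that $A\leq y$ is at most $y/x$. To see these, keep a term only if the partial sum of $A$ up to and including that term is at most $y$. This condition is predictable, so Chebyshev's and Markov's inequalities apply.

Reveal the size of the first sample, and then treat the vertices in order of depth. At a vertex of $W$, reveal the assignment of visits to tokens and then the words $X^i$ one at a time. At any other vertex, reveal the edges taken. Just before $X^i$ is revealed its length is known, and conditionally it consists of $t_i$ independent tosses with bias $h_i$. This does not involve the stages, so it is true even if a stage recurs along a path. The second sample has a filtration of the same kind.

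Let $\bar z_{ij}$ and $\bar\nu_{ij}$ be the mean and variance of $z(X,Y^j)$ when $Y^j$ is held fixed and $X$ consists of $t_i$ fresh tosses with bias $h_i$. Both are functions of $t_i$ and $Y^j$. Then $Z-S=M_1+M_2$, where
\[
M_1=\sum_i\sum_j\kappa_{ij}\bigl(z(X^i,Y^j)-\bar z_{ij}\bigr),\qquad
M_2=\sum_j\sum_i\kappa_{ij}\bigl(\bar z_{ij}-g_{ij}(t_{ij})\bigr).
\]
Given the second sample and its token assignments, the inner sums of $M_1$ are martingale differences indexed by $i$. By Jensen's inequality, their conditional variances add up to at most $\bar Q=\sum_{i,j}\kappa_{ij}\bar\nu_{ij}$.

Now condition on the first sample and its assignments instead. Just before $Y^j$ is revealed, $\bar z_{ij}$ has conditional mean $g_{ij}(t_{ij})$. Its conditional variance and the conditional mean of $\bar\nu_{ij}$ add up to $\nu_{ij}(t_{ij})$. So the inner sums of $M_2$ are martingale differences whose conditional variances add up to at most $Q$. Likewise $\bar Q$ is a sum over $j$ of nonnegative adapted terms whose conditional means add up to at most $Q$.

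For any $a>0$, the probability in the statement is therefore at most
\[
\Prob(|M_1|\geq x/2,\ \bar Q\leq a)+\Prob(\bar Q\geq a,\ Q\leq y)+\Prob(|M_2|\geq x/2,\ Q\leq y)
\leq\frac{4a}{x^2}+\frac ya+\frac{4y}{x^2}.
\]
We may assume that $\sqrt y\leq x$. The choice $a=x\sqrt y/2$ then proves the claim.
\end{proof}

The variable $B$ is controlled by the fact that a sample of paths has fewer branch points than paths, however long these are.

\begin{lemma}\label{lem:branch}
$\E B\lesssim\mu$.
\end{lemma}

\begin{proof}
The number $\E B$ is the expected number of words $X^i$ containing both symbols. It is at most $4c$, so assume that $N\leq c$. Such a word can occur only at a branch point of the first sample. By \eqref{eq:tokens}, the light vertices thus contribute at most $2N$.

Let $v$ be heavy and put $e_v=\min\{h_v,1-h_v\}$. Its contribution is at most $b_ve_v$, and also at most $r_v\leq4b_v/\Lambda$. For any set of vertices, $\sum b_ve_v$ is $N$ times the expected number of these vertices at which a random path takes the less likely edge, with ties broken arbitrarily. Along a path, $b_v$ decreases from $N\leq\Lambda^{10}$, and it is at least one at heavy vertices.

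Consequently, a path takes the less likely edge at no more than $21$ heavy vertices with $e_v\leq\Lambda^{-1/2}$. These vertices contribute at most $21N$. It does so at no more than $1+\log_2c$ of the other heavy vertices, and for those we have $4b_v/\Lambda\leq4\Lambda^{-1/2}b_ve_v$. They contribute at most $4N\Lambda^{-1/2}(1+\log_2c)\lesssim N$.
\end{proof}

\section{The power of the test}\label{sect:power}

It remains to show that the signal is large when $p$ is far from the model. The mean of $S$ does not settle this, because it can be dominated by a long path which is almost never visited. However, all terms of $S$ are nonnegative, so in the analysis we are free to discard such parts of the tree.

\begin{lemma}\label{lem:signal}
There is a number $\sig\geq0$, depending on $p$ and the pilot, with the following properties.
\begin{enumerate}
\item[(a)] If $\sig>0$ then $\Prob(S<\sig/2)\leq1/100+O(c^{7/20}/\sig)$.
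\item[(b)] With $A=c^{17/20}+c^{3/4}\sig^{1/4}+c^{3/5}\sig^{1/2}$, we have
\[
H^2(p,\M_\T)\lesssim\frac{A+\sig}N\qquad\text{and}\qquad
\TV(p,\M_\T)\lesssim\frac AN+\sqrt{\frac\sig N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Descendants of light vertices are light. We call the maximal subtrees of light vertices \emph{blocks}. A block is \emph{large} if it contains more than $c^{1/4}$ vertices of $W$, and \emph{small} otherwise. Let $U$ be the set of inner vertices in large blocks. There are at most $2c^{3/4}$ large blocks, so
\begin{equation}\label{eq:U}
N\,\Prob_p(\text{the path meets }U)\leq2c^{3/4}\Lambda\lesssim c^{17/20}.
\end{equation}

Write $\Delta_{ij}=h_i-h_j$ and $\sigma_{ij}=\sigma(h_i,h_j)$. Put $\tau_i=\max\{2,\beta_i/2\}$ and $\tau_{ij}=\min\{\tau_i,\tau_j\}$, and define
\[
w_{ij}=\frac{\tau_{ij}^2\Delta_{ij}^2}{4(1+\tau_{ij}\sigma_{ij})}.
\]
This expression increases with $\tau_{ij}$, and it satisfies $\Delta_{ij}^2/3\leq w_{ij}\leq\tau_{ij}$. Let $I_i=1$ for heavy tokens, $I_i=0$ for tokens in large blocks, and $I_i=\one\{t_i\geq\tau_i\}$ for tokens in small blocks. Define $I'_i$ in the same way from the second sample, and put
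\[
S_0=\sum_{i,j}\kappa_{ij}w_{ij}I_iI_j',\qquad\sig=\E S_0.
\]

\emph{Proof of (a).} By \eqref{eq:tokens}, a heavy token has $t_i<\tau_i$ with probability at most $\exp(-\Lambda/32)$. So with probability at least $99/100$ all heavy tokens have $t_i,t_i'\geq\tau_i$. In that case $S\geq S_0$ by Lemma~\ref{lem:pair}.

The observations entering different blocks form independent Poisson samples. Hence the terms $(i,j)$ and $(k,l)$ of $S_0$ are independent unless $i$ and $k$ lie in a common small block, or $j$ and $l$ do. In either case one of $k,l$ is light, and so $w_{kl}\leq\Lambda$. A small block has at most $2c^{1/4}$ tokens, and the rows and columns of $(\kappa_{kl})$ sum to one. The terms related in this way to a given term therefore add up to at most $4c^{1/4}\Lambda$. All terms being nonnegative, we obtain
\[
\Var S_0\leq4c^{1/4}\Lambda\,\sig\lesssim c^{7/20}\sig.
\]
Chebyshev's inequality gives (a).

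\emph{Proof of (b).} Put $u_i=0$ for tokens of vertices in $U$, and $u_i=\min\{1,\beta_i\}^2$ for all others. Then $\E I_i\gtrsim u_i$. Indeed, for $\beta_i\leq4$ we have $\Prob(t_i\geq2)\geq e^{-4}\beta_i^2/2$, and for $\beta_i>4$ Cantelli's inequality gives $\Prob(t_i\geq\beta_i/2)\geq1/2$. Hence
\[
\sum_s\sig_s\lesssim\sig,\qquad\text{where}\qquad
\sig_s=\frac1{r_s}\sum_{i,j\text{ tokens of }s}u_iu_jw_{ij}.
\]
For each stage we now choose a common transition probability $\theta_s$ and divide $s\setminus U$ between two sets $V_1$ and $V_2$, such that
\begin{equation}\label{eq:stage}
\sum_{v\in s\cap V_1}b_v|h_v-\theta_s|\lesssim r_s^{3/4}\sig_s^{1/4}+\Lambda\sqrt{r_s\sig_s},\qquad
\sum_{v\in s\cap V_2}b_v\frac{(h_v-\theta_s)^2}{\sigma(h_v,\theta_s)}\lesssim\sig_s.
\end{equation}
The tokens of a vertex $v$ share the same $h_i$ and $\beta_i$, and their $\beta_i$ add up to $b_v$. So we may sum over tokens instead of vertices. Below, $i$ runs over the tokens of $s\setminus U$.

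Suppose first that $\bar\beta_s\geq2\Lambda$. By \eqref{eq:tokens}, every token of $s$ has mean at most $10\bar\beta_s$. So at least $r_s/20$ tokens $j$ have $\beta_j\geq\bar\beta_s/2$. These are heavy and have $u_j=1$. One of them satisfies $\sum_iu_iw_{ij}\leq20\sig_s$, and we put $\theta_s=h_j$ for this token. Using $w_{ij}\geq\Delta_{ij}^2/3$ when $\beta_i\leq1$, and $\tau_{ij}\geq\beta_i/40$ when $\beta_i>1$, we find that
\[
\sum_i\frac{\beta_i^2\Delta_{ij}^2}{1+\beta_i\sigma_{ij}}\lesssim\sig_s.
\]
Put a vertex into $V_2$ if its tokens have $\beta_i\sigma_{ij}>1$. This gives the second bound in \eqref{eq:stage}. The remaining tokens satisfy $\sum\beta_i^2\Delta_{ij}^2\lesssim\sig_s$ and hence $\sum\beta_i|\Delta_{ij}|\lesssim\sqrt{r_s\sig_s}$, which gives the first.

Suppose next that $\bar\beta_s<2\Lambda$, so that all $\beta_i\leq20\Lambda$. We put the whole of $s\setminus U$ into $V_1$. Let $u=\sum_iu_i$. If $u=0$ then any $\theta_s$ will do. Otherwise, averaging over $j$ with weights $u_j/u$ yields a token $j$ with
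\[
G:=\sum_iu_i\Delta_{ij}^2\leq3r_s\sig_s/u.
\]
Put $\theta_s=h_j$. Since $G\leq u$, we have $G^2\leq uG\leq3r_s\sig_s$. At most $u$ tokens have $\beta_i>1$. So the Cauchy--Schwarz inequality gives
\[
\sum_{\beta_i\leq1}\beta_i|\Delta_{ij}|\leq\sqrt{r_sG}\lesssim r_s^{3/4}\sig_s^{1/4},\qquad
\sum_{\beta_i>1}\beta_i|\Delta_{ij}|\leq20\Lambda\sqrt{uG}\lesssim\Lambda\sqrt{r_s\sig_s}.
\]
This establishes \eqref{eq:stage} in both cases.

Let $p'$ have transition probability $\theta_s$ on each stage $s\subseteq W$, and $h_v$ at all other inner vertices. We add those of the latter which are not in $U$ to $V_1$. Then $p'$ lies in the closure of $\M_\T$. Sum \eqref{eq:stage} over the stages, using H\"older's inequality and $\sum_sr_s\leq4c$, and add \eqref{eq:U}. In the notation of Lemma~\ref{lem:distance} we obtain $ND_1\lesssim A$ and $ND_2\lesssim\sig$. That lemma proves (b).
\end{proof}

We can now prove the main result.

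\begin{proof}[Proof of Theorem~\ref{thm:main}]
Changing $N$ by a constant factor changes the claimed bounds by a constant factor, so we may use $6N$ observations. The bounds are trivial if $N<100$ or $N<c^{6/7}$, because then $\rho(c,N)\gtrsim1$. So assume otherwise, and note that $\mu\geq c^{6/7}$. The three Poisson sample sizes add up to more than $6N$ with probability at most $1/(3N)$, and in that case we accept. This alters the error probabilities of \eqref{eq:test} by less than $1/100$. A bad pilot accounts for at most another $1/100$, and we now condition on a good one.

By Lemma~\ref{lem:branch} and \eqref{eq:Q}, there is an absolute constant $C_1$ such that $Q\leq C_1(S+\mu)$ with probability at least $99/100$. Write $x=K\sqrt\mu$, with $K\geq1$.

If $p\in\M_\T$ then $S=0$. Lemma~\ref{lem:martingale} gives $\Prob(Z\geq x)\leq1/100+O(1/K)$.

Suppose now that $\sig>4x$. Since $c^{7/20}\leq c^{3/7}\leq\sqrt\mu$, Lemma~\ref{lem:signal}(a) gives $\Prob(S<2x)\leq1/100+O(1/K)$. If $2^kx\leq S<2^{k+1}x$ for some $k\geq1$, then $Z<x$ implies $|Z-S|\geq2^{k-1}x$. Applying Lemma~\ref{lem:martingale} for each $k$, we obtain
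\[
\Prob(Z<x)\leq\frac2{100}+O(1/K)+\sum_{k\geq1}\frac{8\sqrt{C_1(2^{k+1}x+\mu)}}{2^{k-1}x}
\leq\frac2{100}+O(K^{-1/2}).
\]
We fix $K$ so large that both error probabilities, including the two losses above, are below $1/3$.

Finally, suppose that $\sig\leq4x$ for some good pilot. Then $\sig\lesssim\sqrt\mu$. From $c^{6/7}\leq\mu\leq c$ we see that $c^{17/20}$, $c^{3/5}\mu^{1/4}$ and $\sqrt\mu$ are all at most $c^{3/4}\mu^{1/8}$. So Lemma~\ref{lem:signal}(b) gives
\[
H^2(p,\M_\T)\leq C_2\,\rho(c,N)\qquad\text{and}\qquad
\TV(p,\M_\T)\leq C_2\bigl(\rho(c,N)+c^{1/4}/\sqrt N\bigr)
\]
for an absolute constant $C_2$. A distribution which violates either inequality therefore has $\sig>4x$ for every good pilot, and is rejected with probability at least $2/3$.

The statistic compares at most $16c^2$ pairs of words of length at most $6N$, which proves the claim about the running time.
\end{proof}

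\section{Optimality of the rate}\label{sect:optimal}

The \emph{stratification} $\T^{[m]}$ of a staged tree $\T$ is obtained by joining $m$ copies of $\T$ to a new root, with no stages shared between different copies. We put $\T^{[1]}=\T$. Its model states that $\T$ holds, with separate parameters, within each of $m$ subpopulations or \emph{strata}. Its codimension is $m$ times that of $\T$.

We begin with a standard bound, following \citet{Pan08}.

\begin{lemma}\label{lem:signs}
Let $p$ be a positive distribution. Let $f_1,\ldots,f_m$ be vectors with disjoint supports and coordinate sum zero, such that $|f_l|\leq p$ entrywise and $\omega_l=\sum_if_{l,i}^2/p_i\leq\omega$. If $mN^2\omega^2\leq1/5$, then no test based on $N$ observations separates $p$ from the distributions $p\pm f_1\pm\cdots\pm f_m$.
\end{lemma}

\begin{proof}
Choose the signs uniformly at random. With independent uniform signs $\xi_l$, the $\chi^2$-divergence of the resulting law of the sample from $p^{\otimes N}$ is
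\[
\E\Bigl(1+\sum_l\xi_l\omega_l\Bigr)^N-1\leq\exp(mN^2\omega^2/2)-1\leq e^{1/10}-1.
\]
So the two laws have total variation distance less than $1/3$.
\end{proof}

The second part of the next proof adapts the moment matching argument of \citet{CDKS18} from $2\times2$ tables to arbitrary staged trees.

\begin{theorem}\label{thm:lower}
Let $\T$ be a staged tree whose model is not convex. Then for all $m,N\geq1$, with constants depending only on $\T$,
\[
\delta_N(\M_{\T^{[m]}})\asymp\min\{1,\rho(m,N)\},\qquad
\varepsilon_N(\M_{\T^{[m]}})\asymp\min\Bigl\{1,\ \rho(m,N)+\frac{m^{1/4}}{\sqrt N}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. In this proof, constants may depend on $\T$. Choose $p^{1},p^{-1}\in\M_\T$ whose segment is not contained in $\M_\T$, and put $p^x=\frac{1+x}2p^1+\frac{1-x}2p^{-1}$. Fix $\eta\in(0,1)$ such that $p^x$ is positive for $|x|\leq1+\eta$. Some path difference restricts on this line to a nonzero multiple of $1-x^2$. It vanishes on the closed cone $\cone$ over $\M_\T$ and is Lipschitz on bounded sets. So for $|x|\leq1+\eta$, the $\ell_1$-distance from $p^x$ to $\cone$ is at least a constant times $|1-x^2|$. The restriction of any distribution in $\M_{\T^{[m]}}$ to a stratum lies in $\cone$.

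First give each stratum mass $1/m$ and conditional distribution $p^{1\pm\zeta}$, where $\zeta\leq\eta$. All of these distributions have total variation distance $\gtrsim\zeta$ from the model. Lemma~\ref{lem:signs} applies with $\omega\asymp\zeta^2/m$ and gives
\begin{equation}\label{eq:dense}
\varepsilon_N\gtrsim\min\{1,m^{1/4}/\sqrt N\}.
\end{equation}
By \eqref{eq:radii}, it remains to bound $\delta_N$ from below. For bounded $m$ this follows from \eqref{eq:radii} and \eqref{eq:dense}, so let $m$ be large.

Let $\Pi_0$ be the uniform law on $\{-1,1\}$. Let $\Pi_1$ give mass $\frac12(1+\eta)^{-2}$ to each of $\pm(1+\eta)$, and the remaining mass to $0$. These two laws have the same first three moments. For a small constant $a\in(0,1)$, put
\[
\pi=\frac{\min\{m,N\}}{2m},\qquad\lambda=\min\bigl\{a(\pi/m)^{1/8},\ N/m\bigr\}.
\]
For $b\in\{0,1\}$ we define a random measure on the leaves. The first stratum receives $10Np^1$. Independently, each other stratum receives $p^1$ with probability $\pi$, and otherwise receives $\lambda p^x$ with $x$ drawn from $\Pi_b$. We observe a Poisson process with this intensity.

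Consider a stratum other than the first, and let $P_b$ be the law of the sequence of outcomes seen in it. Let $e_0>0$ be the least entry of $p^1$. A sequence of length $k$ has $P_0$-probability at least $\pi e^{-1}e_0^k/k!$. Its probability under $(p^x)^{\otimes k}$ is a polynomial in $x$ of degree at most $k$, so $P_0$ and $P_1$ agree on sequences of length at most three. Hence
\[
\chi^2(P_1\,\|\,P_0)\leq\frac{2e}\pi\sum_{k\geq4}\frac{(\lambda^2/e_0)^k}{k!}\lesssim\frac{\lambda^8}\pi\leq\frac{a^8}m.
\]
The strata are independent. So for small $a$ the two laws of the whole process have total variation distance at most $1/10$.

With probability at least $99/100$ the process has at least $N$ points. In random order, the first $N$ of them are a sample from the normalised measure. For $b=0$ this normalised measure lies in the model. For $b=1$, with probability at least $98/100$, the total mass is at most $61N$ and a fixed positive fraction of the strata receive $\lambda p^0$. This follows from Markov's and Chebyshev's inequalities. Because $p^0\notin\cone$, the normalised measure then has squared Hellinger distance
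\[
\gtrsim m\lambda/N\asymp\min\{1,\rho(m,N)\}
\]
from the model. A test separating the model from all such distributions would distinguish the two processes with advantage at least $1/3-4/100>1/10$. This is impossible.
\end{proof}

The independence model of two binary variables is not convex and has codimension one. Applying Theorem~\ref{thm:lower} to it with $m=c$ gives the following.

\begin{corollary}\label{cor:minimax}
For all $c,N\geq1$, the suprema over all staged trees of codimension $c$ satisfy
\[
\sup_\T\delta_N(\M_\T)\asymp\min\{1,\rho(c,N)\},\qquad
\sup_\T\varepsilon_N(\M_\T)\asymp\min\Bigl\{1,\ \rho(c,N)+\frac{c^{1/4}}{\sqrt N}\Bigr\}.
\]
\end{corollary}

\begin{example}
The cell culture tree $\T_{>0}$ of \citet[Section~6]{DG20} has eight leaves. Its prime ideal is generated by the $2\times2$ minors of a $2\times4$ matrix of atomic probabilities, so its model is not convex. Suppose that it is claimed to hold in each of $m$ laboratories, with parameters varying between them. At a small fixed distance, a number of cells of order $m^{6/7}$ is necessary and sufficient to check this claim. For large $m$, most laboratories then contribute no cell at all.
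\end{example}

For large samples, Theorem~\ref{thm:main} is sharp for each individual Bayesian network.

\begin{proposition}\label{prop:BN}
Let $\M$ be the model of a discrete Bayesian network without hidden variables, of codimension $c\geq1$. If $N\geq c^{5/4}$ then $\varepsilon_N(\M)\asymp c^{1/4}/\sqrt N$, with absolute constants.
\end{proposition}

\begin{proof}
In this range $\rho(c,N)\leq c^{1/4}/\sqrt N\leq1$, which gives the upper bound. For the lower bound, delete variables with a single state and order the others topologically. Let $X_a$ be the last variable which has a predecessor $X_b$ that is not one of its parents. Let $n_a$ be the number of joint states of $X_1,\ldots,X_a$. All later stages are singletons, so $c<n_a$.

Pair up the states of $X_a$, and those of $X_b$, omitting at most one state of each. Fixing the other predecessors of $X_a$, we obtain $m$ disjoint $2\times2$ tables of joint states, where $n_a/9\leq m\leq n_a/4$. Under the model, each of these marginal tables has rank one.

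Start from the uniform distribution and let $\zeta\leq1$. In each table, multiply one diagonal by $1+\zeta$ and the other by $1-\zeta$, leaving the later variables uniform. The smaller singular value of each table is then $2\zeta/n_a$, and this bounds from below its $\ell_1$-distance to the matrices of rank one. So each of these distributions has total variation distance at least $\zeta/9$ from $\M$. Lemma~\ref{lem:signs} applies with $\omega=4\zeta^2/n_a$ and $\zeta^4=\min\{1,n_a/(20N^2)\}$.
\end{proof}

\section{The role of the sum-to-one conditions}\label{sect:toric}

The \emph{toric relaxation} of a staged tree is obtained by allowing arbitrary positive labels, still shared within stages, and normalising the products along paths. It corresponds to the monomial map $\varphi_{\mathrm{toric}}$ of \citet{DG20}. It is an exponential family defined by binomials, and one might expect it to be the easier model to test. We show that it can be much harder.

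The obstruction is that a toric model can approximate all distributions of small support on a given set of outcomes. Moment matching is a familiar tool for lower bounds concerning support size \citep{RRSS09}. We need an exact form, which we obtain by extrapolation.

\begin{lemma}\label{lem:sparse}
For every $k\geq1$ there is an integer $L\geq1$ with the following property. For every distribution $p^*$ on a finite set, there are laws $\Pi_0$ and $\Pi_1$ of a random distribution $p$ such that
\begin{enumerate}
\item[(a)] under $\Pi_0$, the support of $p$ has at most $L$ points and is contained in that of $p^*$;
\item[(b)] under $\Pi_1$, we have $p=p^*$ with probability at least $1/2$;
\item[(c)] $\E_{\Pi_0}\,p^{\otimes k}=\E_{\Pi_1}\,p^{\otimes k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_a$ be the law of the empirical distribution of $a$ independent draws from $p^*$. Drawing $k$ times from this empirical distribution amounts to picking $k$ of the $a$ indices. These coincide according to a given partition with $j$ parts with probability $a(a-1)\cdots(a-j+1)/a^k$. Hence $\E_{\Gamma_a}\,p^{\otimes k}$ is a polynomial in $1/a$ of degree less than $k$, and its value at $0$ is $(p^*)^{\otimes k}$.

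For an integer $R\geq2$, Lagrange interpolation at $R^{-1},\ldots,R^{-k}$ gives
\[
(p^*)^{\otimes k}=\sum_{l=1}^k\alpha_l\,\E_{\Gamma_{R^l}}\,p^{\otimes k},\qquad
\alpha_l=\prod_{j\neq l}\frac1{1-R^{j-l}},\qquad\sum_l\alpha_l=1.
\]
As $R\to\infty$ the weights tend to $(0,\ldots,0,1)$. Fix $R$ such that $\alpha=\sum_l(\alpha_l)_+\leq2$, and put $L=R^k$. Let $\Pi_0$ be the mixture of the $\Gamma_{R^l}$ with weights $(\alpha_l)_+/\alpha$. Let $\Pi_1$ give weight $1/\alpha$ to $p^*$ and weight $(-\alpha_l)_+/\alpha$ to $\Gamma_{R^l}$.
\end{proof}

\begin{theorem}\label{thm:toric}
Let $\gamma\in(0,1)$. Each of the following two classes contains models $\M$ with an arbitrarily large number $n$ of outcomes such that $\varepsilon_N(\M)\geq1/32$ for all $N\leq n^{1-\gamma}$:
\begin{enumerate}
\item[(a)] toric relaxations of Bayesian networks;
\item[(b)] models for the observed variables of Bayesian networks with one hidden variable.
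\end{enumerate}
\end{theorem}

\begin{proof}
Choose $k\geq1$ with $1/(k+1)<\gamma$, and take $L$ from Lemma~\ref{lem:sparse}. Suppose that we have a closed cone $\cone\subseteq\R_{\geq0}^\Omega$ and a distribution $p^*$ on the finite set $\Omega$ such that
\begin{itemize}
\item $\cone$ contains every distribution supported on at most $L$ points of the support of $p^*$, and
\item the $\ell_1$-distance from $p^*$ to $\cone$ is at least $1/4$.
\end{itemize}
Let $\M$ be a model on $n=m\cdot\#\Omega$ outcomes whose closure consists of the distributions with all $m$ strata in $\cone$. Give each stratum mass $1/m$, and draw the conditional distributions independently from $\Pi_b$. For $b=0$ the result lies in the closure of $\M$. For $b=1$, with probability tending to one as $m\to\infty$, at least $m/4$ strata carry $p^*$. The total variation distance from $\M$ is then at least $1/32$.

By Lemma~\ref{lem:sparse}(c), the two laws of the sample agree on the event that no stratum is observed more than $k$ times. This event fails with probability at most $N^{k+1}/m^k$, which tends to zero uniformly for $N\leq n^{1-\gamma}$. So $\varepsilon_N(\M)\geq1/32$ for large $m$. In both cases below, $\M$ is obtained by adding to the network a variable with $m$ states which is a parent of all other variables. It remains to exhibit $\cone$ and $p^*$.

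(a) Take binary variables $X_1,\ldots,X_r$ without parents, where $r>L$. For each $L$-element subset $F\subseteq\{1,\ldots,r\}$, take a binary variable $Y_F$ with parents $(X_i)_{i\in F}$. Let $\cone$ be the closed cone over the toric relaxation. On the outcomes $(x,0)$, where all $Y_F$ vanish, the monomial parametrisation produces exactly the functions $\exp P(x)$ with $P$ a polynomial of degree at most $L$. Letting the labels of the edges $Y_F=1$ tend to zero, we see that these functions, extended by zero, lie in $\cone$.

The first property is now the neighbourliness of hierarchical models; compare \citet{Kah10}. Explicitly, let $A\subseteq\{0,1\}^r$ have at most $L$ points. The Hamming distance $d(x,a)$ is an affine function of $x$. So any function on $A$ is interpolated by a polynomial $P_0$ of degree less than $L$. We take $P=P_0-t\prod_{a\in A}d(x,a)$ and let $t\to\infty$.

Let $p^*$ be uniform on the outcomes $(x,0)$ for which $x$ has even weight $|x|$. For the second property we use the argument of \citet{ABFR94}. Write a vector in the image of the parametrisation as $2^{-r}\exp P(x)$ on the outcomes $(x,0)$. Call $x$ \emph{wrong} if $(-1)^{|x|}P(x)\leq0$. Each wrong point contributes at least $2^{-r}$ to the $\ell_1$-distance from $p^*$. Put $j=\lfloor(r-L-1)/2\rfloor$. If fewer than $\sum_{i\leq j}\binom ri$ points were wrong, some nonzero multilinear polynomial $G$ of degree at most $j$ would vanish on them. Then $\sum_x(-1)^{|x|}P(x)G(x)^2>0$. But this sum is zero, because $PG^2$ has degree less than $r$. For large $r$ we have $\sum_{i\leq j}\binom ri\geq2^r/4$, as required.

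(b) Take a hidden variable with $L$ states and two observed children with $2L$ states each. Then $\cone$ consists of the sums of $L$ nonnegative matrices of rank at most one, and the first property is clear. Let $p^*$ be uniform on the diagonal. Let $y\in\cone$ have total mass $a$, and let its summands $y^1,\ldots,y^L$ have masses $a_1,\ldots,a_L$. Using the Cauchy--Schwarz inequality twice,
\[
\sum_i\min\Bigl\{\frac1{2L},y_{ii}\Bigr\}\leq\sum_{l,i}\sqrt{\frac{y^l_{ii}}{2L}}\leq\sum_l\sqrt{\frac{a_l}{2L}}\leq\sqrt{\frac a2}.
\]
Hence $\|p^*-y\|_1\geq1+a-\sqrt{2a}\geq1/2$.
\end{proof}

Since $c<n$, the networks in part (a) can themselves be tested at any fixed distance from $O(n^{6/7})$ observations.

\section{Discussion}\label{sect:discussion}

We have shown that the number of independent equations of a staged tree bounds the cost of checking them, and we have found the best such bound up to a constant. The test uses only the path differences, so neither generators of the prime ideal nor a toric structure are needed. By Theorem~\ref{thm:toric}, passing to the toric relaxation can even raise the cost from $O(n^{6/7})$ to almost linear.

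Two limitations should be noted. We have made no attempt to optimise constants. Also, the optimality in Corollary~\ref{cor:minimax} is a worst-case statement. Apart from the cases in Theorem~\ref{thm:lower} and Proposition~\ref{prop:BN}, we have not determined the rate of an individual tree. The hard instances in Theorem~\ref{thm:lower} have many small stages. When there are only a few large stages, it should be better to compare each vertex with the pooled visits to its stage. This suggests the following refinement, of which Corollary~\ref{cor:minimax} and its proof give the case $d=c$.

\begin{conjecture}
Let $1\leq d\leq c$. Among binary staged trees of codimension $c$ with exactly $d$ stages of size at least two, the supremum of $\delta_N(\M_\T)$ has order
\[
\min\Bigl\{1,\ \frac{d^{1/2}c^{1/4}\min\{d,N\}^{1/8}+c^{1/2}\min\{c,N\}^{1/4}}N\Bigr\}.
\]
\end{conjecture}

\end{document}
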